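\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Random $k$-SAT and Property B:\\
The Achlioptas--Moore Bounds without a Sharp Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Achlioptas and Moore showed that, for every fixed $k\ge3$, random $k$-CNF
formulas are satisfiable with high probability up to density
$2^{k-1}\ln2-2$. They also located the thresholds of random hypergraph
2-colorability and random Not-All-Equal $k$-SAT to within an additive
$1/2+o_k(1)$. We give a short, self-contained proof of these theorems. Its
main step shows that, in these two symmetric problems, a polynomial bound on
the second moment ratio of the number of balanced solutions already gives a
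solution with high probability at every smaller density. The proof uses no
sharp threshold theorem, no small subgraph conditioning, no Laplace method
and no numerical optimization.
\end{abstract}

\section{Introduction}

A hypergraph has \emph{Property B} if its vertices can be given two colors so
that both colors appear on every hyperedge. The notion goes back to Bernstein
and has long been a testing ground for the probabilistic method. Its
counterpart in logic is Not-All-Equal (NAE) satisfiability, which asks for a
truth assignment giving each clause of a CNF formula a true literal and a
false one. Such an assignment also satisfies the formula in the usual sense.

Let $H_k(n,m)$ consist of $m$ distinct $k$-subsets of an $n$-set, chosen
uniformly at random. Let $F_k(n,m)$ consist of $m$ distinct clauses, each on
$k$ distinct variables out of $n$, also chosen uniformly. We keep $k$ and the
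density fixed, round the number of constraints down, and write w.h.p.\ for
``with probability tending to $1$ as $n\to\infty$''.

Until 2002, both problems were known to have solutions only up to densities
of order $2^k/k$. Achlioptas and Moore~\cite{AM} found the correct order,
$2^k$. Our purpose is to give a simpler proof of their theorems.

\begin{theorem}\label{thm:sat}
Fix $k\ge3$ and $r\le 2^{k-1}\ln2-2$. Then w.h.p.\ $F_k(n,rn)$ is
NAE-satisfiable, and hence satisfiable.
\end{theorem}

\begin{theorem}\label{thm:hyp}
There is a sequence $t_k=O(k^32^{-k})$ such that, for every fixed $k\ge3$ and
$c>0$, the hypergraph $H_k(n,cn)$ w.h.p.\ has no 2-coloring if
\begin{equation}\label{eq:upper}
c>2^{k-1}\ln2-\frac{\ln2}{2},
\end{equation}
and w.h.p.\ has a 2-coloring if
\begin{equation}\label{eq:lower}
c<2^{k-1}\ln2-\frac{\ln2}{2}-\frac{1+t_k}{2}.
\end{equation}
The same two statements hold for NAE-satisfying assignments of $F_k(n,cn)$.
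\end{theorem}

In Theorem~\ref{thm:sat} and under~\eqref{eq:lower}, the proof bounds the
failure probability by $O(n^{-1/3}\ln n)$.

\subsection{The second moment method and the role of the unused constraints}

The proof in~\cite{AM} studies a count $X$ of solutions in three stages. It
maximizes a function of the overlap of two solutions, locating a competing
maximum through several rounds of bootstrapping. It then uses the Laplace
method to get $\ex[X^2]=O(\ex[X]^2)$, so that solutions exist with probability
bounded away from zero. Finally it invokes Friedgut's sharp threshold
theorem~\cite{F99,F05} to raise this probability to $1-o(1)$.

We keep the same random variable but draw more from its second moment. Suppose
that the moment is under control for $M$ constraints, and reveal only the
first $(1-\eps)M$ of them, one at a time. Let $R_t$ be the second moment ratio
of the final count, conditional on the first $t$ constraints. At least
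$\eps M$ constraints are always still to come, and they reward correlated
pairs of solutions. So if $R_t$ is small, the current solutions are nearly
orthogonal on average. In that case the next constraint removes a predictable
fraction of them, and $\ln R_t$ grows in expectation by a factor of only
$1+O(1/M)$. Over the whole process this costs a constant factor.

This one-page argument replaces the sharp threshold theorem. It depends only
on the \emph{logarithm} of the ratio, so polynomial factors are harmless and
the Laplace method is not needed either. For the maximization, Descartes' rule
of signs lets us test a derivative at one point instead of locating the
competing maximum.

\subsection{Organization of the paper}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:first}
computes the two moments, and Section~\ref{sec:ground} sets up the models and
states our two main lemmas. Section~\ref{sec:bound} deduces the theorems. The
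lemmas are proved in Sections~\ref{sec:adm} and~\ref{sec:boost}.

\section{Related Work}\label{sec:related}

\subsection{Random $k$-SAT}

Stronger bounds than Theorem~\ref{thm:sat} are known, with longer proofs.
Achlioptas and Peres~\cite{AP} reached $2^k\ln2-O(k)$ by a weighted second
moment, and Ding, Sly and Sun~\cite{DSS} determined the threshold for large
$k$. In 2026 Carenini~\cite{C} proved that the threshold exists for every
$k\ge3$, and OpenAI~\cite{O} gave a second proof, explained by
Gamarnik~\cite{G}. These two proofs establish sharpness without Friedgut's
theorem, but do not locate the threshold.

\subsection{Random hypergraph 2-colorability}

For large $k$, the constant in~\eqref{eq:lower} was improved by Coja-Oghlan
and Zdeborov\'a~\cite{CZ}, and for NAE $k$-SAT by Coja-Oghlan and
Panagiotou~\cite{CP}. Dyer, Frieze and Greenhill~\cite{DFG} extended the
second moment analysis to more colors.

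Two alternatives to general sharp threshold theorems are already available
here. One is small subgraph conditioning, carried out by Rassmann~\cite{R},
which requires precise asymptotics of the moments and the distribution of
short cycles. The other is Zakharov's adaptation~\cite{Z} of~\cite{O} to
2-colorability and NAE $k$-SAT. It bounds the variance of the time at which
solutions disappear, using a clause replacement lemma, a count of forced
variables and the Efron--Stein inequality. That elementary argument can be
substituted for the third stage of~\cite{AM}. Ours replaces the second and
third stages together.

\subsection{Sources of the method}

The passage from $k$-SAT to NAE $k$-SAT, the moment formulas, the upper bound
and the transfer between models follow~\cite{AM}. So does the use of balanced
colorings, an idea credited there to Karger. That paper also remarks, when
describing its numerical bounds for small $k$, that the overlap function has
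few local extrema, and uniqueness of an extremum is used in~\cite{DFG}.
Lemma~\ref{lem:test} below is in the same spirit.

The closest precedent for our main step is the work of Perkins and
Xu~\cite{PX} on the symmetric Ising perceptron. They add constraints one at a
time and let the logarithm of the number of solutions and the overlap control
each other, using three stopping times and exponential tail bounds for each
step. A related loop appears in the quadratic replica coupling of Guerra and
Toninelli~\cite{GT}. We follow a single quantity instead, the truncated
logarithm of the conditional second moment ratio. The one tail bound we need
for a sparse constraint comes from the classical Cauchy--Schwarz bound on the
triangle density of a graph.

\section{The second moment method: first look}\label{sec:first}

One setting covers both problems. Let $V$ be a finite set, and let $\Omega$ be
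a nonempty set of \emph{balanced} colorings $\sigma:V\to\{\pm1\}$, meaning that
$\sum_v\sigma(v)=0$. Let $e_1,e_2,\dots$ be independent uniform elements of
$V^k$, called \emph{edges}. A coloring \emph{survives} an edge if it is not
constant on it. Let $S_t$ be the set of $\sigma\in\Omega$ that survive
$e_1,\dots,e_t$, and let $X_t=|S_t|$. Throughout,
\[
p=2^{1-k},\qquad N=\frac{1-p}{p}=2^{k-1}-1,\qquad s(y)=1-y^k-(1-y)^k .
\]

A balanced coloring survives a random edge with probability $1-p$. Suppose that
$\sigma,\tau\in\Omega$ disagree on a fraction $y$ of $V$, so that their
\emph{overlap} is
\[
x=\frac1{|V|}\sum_{v}\sigma(v)\tau(v)=1-2y .
\]
By balance, the four values of $(\sigma(v),\tau(v))$ have frequencies
$\frac y2,\frac y2,\frac{1-y}2,\frac{1-y}2$. Both colorings are therefore
constant on a random edge with probability $p(1-s(y))$. By
inclusion--exclusion,
\begin{equation}\label{eq:pair}
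\Pr[\sigma\text{ and }\tau\text{ both survive}]
=1-p-p\,s(y)=(1-p)^2\,(1+\psi(x)),
\end{equation}
where
\begin{equation}\label{eq:psi}
\psi(x)=\frac1N\Bigl(1-\frac{s(y)}{1-p}\Bigr)
=\frac1{N^2}\sum_{j\ge1}\binom{k}{2j}x^{2j}.
\end{equation}
In particular,
\begin{equation}\label{eq:psibounds}
x^2/N^2\le\psi(x)\le1\qquad(-1\le x\le1).
\end{equation}
For nonempty $S\subseteq\Omega$, let $\avg{\cdot}_S$ denote the average over
independent uniform $\sigma,\tau\in S$. Since the edges are independent,
\begin{equation}\label{eq:ratio}
\frac{\ex[X_M^2]}{\ex[X_M]^2}=\avg{(1+\psi(x))^M}_\Omega .
\end{equation}

\section{Groundwork}\label{sec:ground}

\subsection{Generative Models}\label{sec:models}

For hypergraphs, let $\nu$ be the even member of $\{n,n+1\}$, let
$V=\{1,\dots,\nu\}$, and let $\Omega$ contain all balanced colorings. For
formulas, let $\nu=n$, let $V$ be the set of $2n$ literals, and let $\Omega$ be
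the set of truth assignments. Each assignment is a balanced coloring of the
literals, and it survives an edge exactly when it NAE-satisfies the
corresponding clause. In both cases $\Omega$ may be viewed as a subset of
$\{\pm1\}^\nu$ with $|\Omega|\ge2^\nu/(\nu+1)$, and $y\nu$ is then the Hamming
distance.

Discard an edge if it repeats a vertex or variable, contains the extra vertex
$n+1$, or has the same underlying set as an earlier edge. The first $m$
retained edges are distributed exactly as $H_k(n,m)$ or $F_k(n,m)$. Fix
$c<c'$. Each of the first $c'n$ edges is discarded with probability $O(1/n)$,
so by Markov's inequality at least $cn$ of them are retained with probability
$1-O(1/n)$. Hence
\begin{equation}\label{eq:transfer}
\Pr[H_k(n,cn)\text{ is not 2-colorable}]
\le\Pr[X_{\lfloor c'n\rfloor}=0]+O(1/n),
\end{equation}
and likewise for NAE-satisfiability of $F_k(n,cn)$.

\subsection{Strategy and Tools}

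The first lemma turns a crude second moment bound into a high probability
statement.

\begin{lemma}[Boosting lemma]\label{lem:boost}
For every $k\ge3$ and $0<\eps<1$ there is a constant $C=C(k,\eps)$ with the
following property. For all $V$ and $\Omega$ as in Section~\ref{sec:first}, and
all integers $M\ge1$ and $0\le m\le(1-\eps)M$,
\[
\Pr[X_m=0]\le\frac{C}{M^{1/3}}\,\ln\frac{\ex[X_M^2]}{\ex[X_M]^2}.
\]
\end{lemma}

Let $h(y)=-y\ln y-(1-y)\ln(1-y)$, with $h(0)=h(1)=0$. Call a density $r>0$
\emph{admissible} if
\begin{equation}\label{eq:adm}
h(y)+r\ln\bigl(1+\psi(1-2y)\bigr)\le\ln2\qquad\text{for all }y\in[0,1].
\end{equation}

\begin{lemma}\label{lem:adm}
The following densities are admissible:
\begin{enumerate}
\item[(a)] $r=3/2,\ 49/12,\ 37/4$ for $k=3,4,5$, respectively;
\item[(b)] $r=2^{k-1}\ln2-\ln2-1$ for every $k\ge6$;
\item[(c)] $r=2^{k-1}\ln2-(1+\ln2)/2-k^32^{-k}$ for all sufficiently large $k$.
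\end{enumerate}
\end{lemma}

\section{Bounding the Moments for Both Problems}\label{sec:bound}

\paragraph{The lower bounds.}
Let $r$ be admissible and $M=\lfloor rn\rfloor\le r\nu$. At most
$\binom\nu d\le e^{\nu h(d/\nu)}$ members of $\Omega$ lie at distance $d$ from a
given one. By~\eqref{eq:ratio} and~\eqref{eq:adm},
\[
\frac{\ex[X_M^2]}{\ex[X_M]^2}
\le\frac1{|\Omega|}\sum_{d=0}^{\nu}
e^{\nu h(d/\nu)}\bigl(1+\psi(1-2d/\nu)\bigr)^{r\nu}
\le\frac{(\nu+1)2^\nu}{|\Omega|}\le(\nu+1)^2 .
\]
Given $c<r$, choose $c'\in(c,r)$. For large $n$, Lemma~\ref{lem:boost} applies
with $m=\lfloor c'n\rfloor$ and $\eps=(1-c'/r)/2$. Together
with~\eqref{eq:transfer}, it shows that $H_k(n,cn)$ is 2-colorable, and
$F_k(n,cn)$ is NAE-satisfiable, with probability $1-O(n^{-1/3}\ln n)$.

The densities in Lemma~\ref{lem:adm}(a) and (b) strictly exceed
$2^{k-1}\ln2-2$, which is below $0.78$, $3.55$ and $9.10$ for $k=3,4,5$. This
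proves Theorem~\ref{thm:sat}. Part (c) gives~\eqref{eq:lower} with
$t_k=2k^32^{-k}$ for large $k$. For the finitely many other $k$, choose $t_k$ so
that the right side of~\eqref{eq:lower} is the density in (a) or (b).

\paragraph{The upper bound.}
A coloring with $\alpha n$ vertices of one color is constant on a fraction
$\alpha^k+(1-\alpha)^k-O(1/n)\ge p-O(1/n)$ of all $k$-sets, uniformly in
$\alpha$. A truth assignment fails to NAE-satisfy a fraction $p$ of all clauses.
In either model the expected number of solutions is therefore
$O\bigl(2^n(1-p)^{cn}\bigr)$. Now
\[
-\ln(1-p)=\sum_{j\ge1}\frac{p^j}{j}\ge\sum_{j\ge1}\frac{p^j}{2^{j-1}}
=\Bigl(\frac1p-\frac12\Bigr)^{-1},
\]
so the expectation tends to $0$ under~\eqref{eq:upper}. This completes the
proof of Theorem~\ref{thm:hyp}.\qed

\section{Proof of Lemma~\ref{lem:adm}}\label{sec:adm}

By symmetry it suffices to prove~\eqref{eq:adm} for $y\le1/2$. We continue to
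write $x=1-2y$, and use the Taylor expansion
\begin{equation}\label{eq:taylor}
\ln2-h(y)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}
\ge\frac{x^2}2+\frac{x^4}{12}+\frac{x^6}{30}.
\end{equation}
Bounding the logarithm in~\eqref{eq:adm} by a tangent line leads to functions
of the form $h-\lambda s$. They can be controlled by a test at one point.

\begin{lemma}\label{lem:test}
Let $k\ge3$, $\lambda>0$ and $\phi=h-\lambda s$. If $0<z\le w\le1/2$ and
\begin{equation}\label{eq:test}
\ln\frac{1-z}{z}<\lambda k\bigl(1-(k-1)z\bigr),
\end{equation}
then $\phi\le\max\{z/(1-z),\,\phi(w)\}$ on $[0,w]$.
\end{lemma}

\begin{proof}
We have $s(0)=0$, $s'(0)=k$ and $-k(k-1)\le s''\le0$. So~\eqref{eq:test} gives
$h'(z)<\lambda s'(z)$, that is, $\phi'(z)<0$. For $y\le z$, concavity of $s$
gives $\lambda s(y)\ge\lambda ys'(z)\ge yh'(z)$. Concavity of $h$ then gives
\[
\phi(y)\le h(y)-yh'(z)\le h(z)-zh'(z)=-\ln(1-z)\le\frac z{1-z}.
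\]

It remains to show that $\phi\le\max\{\phi(z),\phi(w)\}$ on $[z,w]$. With
$u=y/(1-y)$,
\[
y(1-y)(1+u)^k\,\phi''(y)=\lambda k(k-1)(u+u^{k-1})-(1+u)^k .
\]
This polynomial in $u$ has at most two positive coefficients, and hence at most
four positive roots by Descartes' rule of signs. By Rolle's theorem $\phi'$ has
at most five zeros in $(0,1)$. Since $\phi(y)=\phi(1-y)$, at most two of them
lie in $(0,1/2)$. One lies in $(0,z)$, because $\phi'(0+)=+\infty$ and
$\phi'(z)<0$. If $\phi$ exceeded both $\phi(z)$ and $\phi(w)$ somewhere in
$(z,w)$, it would have a local maximum there, preceded by a local minimum
because $\phi'(z)<0$. That would make three zeros.
\end{proof}

\paragraph{Part (a).}
For $k=3,4,5$, formula~\eqref{eq:psi} shows that the right side
of~\eqref{eq:taylor} exceeds $r\psi(x)$ by
\[
\frac{x^4}{12}+\frac{x^6}{30},\qquad\frac{x^6}{30},\qquad
\frac{x^2(1-x^2)(8-3x^2)}{90},
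\]
respectively. These are nonnegative, and $\ln(1+\psi)\le\psi$.

\paragraph{Part (b).}
Here $r/N=\ln2-1/N$. Take $\lambda=(\ln2-1/N)/(1-p)$. By~\eqref{eq:psi},
\[
h+r\ln(1+\psi)\le h+r\psi=\phi+\ln2-1/N,
\]
so it suffices to show that $\phi\le1/N$. We use Lemma~\ref{lem:test} with $z=p$
and $w=1/2$, for which $z/(1-z)=\phi(w)=1/N$. Condition~\eqref{eq:test} reads
$\ln N<\lambda k(1-(k-1)p)$. For $k=6$ its two sides are $3.43\ldots$ and
$3.45\ldots$\,. For $k\ge7$ we have $k(k+1)<N$. Since also
$\lambda\ge(1-2/N)\ln2$ and $p\le1/N$,
\[
\lambda k\bigl(1-(k-1)p\bigr)\ge k\Bigl(1-\frac{k+1}N\Bigr)\ln2
>(k-1)\ln2>\ln N .
\]

\paragraph{Part (c).}
Here $k$ is large and the implied constants are absolute. If $1/4\le y\le1/2$,
then $0\le x\le1/2$, and~\eqref{eq:psi} and~\eqref{eq:taylor} give
\[
r\ln(1+\psi(x))\le r\psi(x)\le4x^2\,r\psi(1/2)=O\bigl((3/4)^k\bigr)\,x^2
\le\frac{x^2}{2}\le\ln2-h(y).
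\]

For $y\le1/4$, put $\eta=k^32^{-k}$, $\lambda=r/N=\ln2+O(p)$ and
\[
\delta=\ln2+r\ln(1-p)=\ln2-r\bigl(p+p^2/2+O(p^3)\bigr)
=(1+2\eta)\,2^{-k}+O(p^2).
\]
By~\eqref{eq:pair}, $1+\psi=(1-s/N)/(1-p)$. Hence
$h+r\ln(1+\psi)\le\phi+\ln2-\delta$, and it suffices to show that
$\phi\le\delta$. We use Lemma~\ref{lem:test} with $z=(1+\eta)2^{-k}$ and
$w=1/4$. The left side of~\eqref{eq:test} is less than $k\ln2-\ln(1+\eta)$, and
the right side is $k\ln2+O(k^2p)$. So~\eqref{eq:test} holds, because
$\ln(1+\eta)\sim k^3p/2$. Finally,
\[
\frac z{1-z}=(1+\eta)\,2^{-k}+O(p^2)\le\delta
\qquad\text{and}\qquad
\phi(1/4)=h(1/4)-\ln2+o(1)<0<\delta ,
\]
where the first inequality holds because $\eta2^{-k}=k^3p^2/4$.\qed

\section{Proof of Lemma~\ref{lem:boost}}\label{sec:boost}

We first examine the effect of one edge. The exponent $3/2$ below is where the
assumption $k\ge3$ matters.

\begin{lemma}\label{lem:edge}
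Let $k\ge3$, let $S\subseteq\Omega$ be nonempty, and let $S'$ be the set of its
members that survive a random edge. Put $Y=|S'|/((1-p)|S|)$ and
$D=\avg{\psi(x)}_S$. Then
\[
\ex[Y]=1,\qquad\ex[(1-Y)^2]=D,\qquad\Pr[Y<1/4]\le8N^3D^{3/2}.
\]
\end{lemma}

\begin{proof}
Each coloring survives with probability $1-p$, so $\ex[Y]=1$.
By~\eqref{eq:pair}, $\ex[Y^2]=1+D$.

Let $v_1,v_2,v_3$ be the first three entries of the edge. For $u,v\in V$ put
$a(u,v)=\avg{\sigma(u)\sigma(v)}_S$ and $b(u)=\ex[a(u,v_3)^2]^{1/2}$. If
$Y<1/4$, more than three quarters of the colorings in $S$ are constant on the
edge, so $a(v_i,v_j)>1/2$ for all $i,j$. Applying Cauchy--Schwarz first in $v_3$
and then in $(v_1,v_2)$, we get
\begin{align*}
\Pr[Y<1/4]&\le8\,\ex\bigl[\,|a(v_1,v_2)\,a(v_1,v_3)\,a(v_2,v_3)|\,\bigr]\\
&\le8\,\ex\bigl[\,|a(v_1,v_2)|\,b(v_1)\,b(v_2)\bigr]
\le8\,\ex\bigl[a(v_1,v_2)^2\bigr]^{3/2}.
\end{align*}
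By~\eqref{eq:psibounds},
$\ex[a(v_1,v_2)^2]=\ex\,\avg{\sigma(v_1)\tau(v_1)\sigma(v_2)\tau(v_2)}_S
=\avg{x^2}_S\le N^2D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Let $K=M^{1/3}$. For $0\le t\le m$, put $U_t=K$ if $S_t$ is empty, and otherwise
\[
R_t=\avg{(1+\psi(x))^{M-t}}_{S_t},\qquad U_t=\min\{\ln R_t,\,K\}.
\]
Thus $0\le U_t\le K$, and $R_0$ is the ratio~\eqref{eq:ratio}. We claim that
there is a constant $B=B(k,\eps)$ such that
\begin{equation}\label{eq:drift}
\ex[U_{t+1}\mid e_1,\dots,e_t]\le(1+B/M)\,U_t\qquad(0\le t<m).
\end{equation}
This gives $K\Pr[X_m=0]\le\ex[U_m]\le e^B\ln R_0$, which is the lemma.

To prove~\eqref{eq:drift}, fix $e_1,\dots,e_t$. All expectations below are over
$e_{t+1}$. There is nothing to prove if $U_t=K$, so assume that $S_t$ is
nonempty and $U_t=\ln R_t<K$. Let $Y$ and $D$ be as in Lemma~\ref{lem:edge}, for
the set $S_t$ and the edge $e_{t+1}$. By Jensen's inequality, and since
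$\ln(1+\psi)\ge\psi/2$ for $0\le\psi\le1$,
\begin{equation}\label{eq:jensen}
U_t\ge(M-t)\,\avg{\ln(1+\psi(x))}_{S_t}\ge\eps MD/2 .
\end{equation}
As $U_t<K$ and $M=K^3$, this also gives $K\sqrt D\le\sqrt{2/\eps}$.

By~\eqref{eq:pair}, the nonnegative random variable
\[
W=\frac{\sum_{\sigma,\tau\in S_{t+1}}(1+\psi(x))^{M-t-1}}
{(1-p)^2\sum_{\sigma,\tau\in S_t}(1+\psi(x))^{M-t}}
\]
has mean $1$. Moreover, $R_{t+1}=R_tW/Y^2$ whenever $Y>0$. We now check that
\begin{equation}\label{eq:step}
U_{t+1}\le U_t+(W-1)+2(1-Y)+8(1-Y)^2+K\,\mathbf 1_{Y<1/4}.
\end{equation}
If $Y\ge1/4$, this follows from $U_{t+1}\le U_t+\ln W+2\ln(1/Y)$, together with
$\ln W\le W-1$ and
\[
\ln\frac1Y\le\frac1Y-1=(1-Y)+\frac{(1-Y)^2}{Y}\le(1-Y)+4(1-Y)^2 .
\]
If $Y<1/4$, then $(W-1)+2(1-Y)>0$, so the right side of~\eqref{eq:step} exceeds
$K$.

Take expectations in~\eqref{eq:step}. The linear terms vanish, and
Lemma~\ref{lem:edge} yields
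\[
\ex[U_{t+1}]\le U_t+8D+8N^3KD^{3/2}
\le U_t+8\bigl(1+N^3\sqrt{2/\eps}\,\bigr)D .
\]
Since $D\le2U_t/(\eps M)$ by~\eqref{eq:jensen}, this proves~\eqref{eq:drift}
with $B=16\bigl(1+N^3\sqrt{2/\eps}\,\bigr)/\eps$.
\end{proof}

\section{Conclusions}

For hypergraph 2-colorability and NAE $k$-SAT with $k\ge3$,
inequality~\eqref{eq:adm} alone guarantees solutions w.h.p.\ at all densities
below $r$. It is the non-strict form of the condition that~\cite{AM} checks
numerically for small $k$, so Section~\ref{sec:bound} applies to any density
verified in that way. Two questions remain.

\begin{enumerate}
\item Lemma~\ref{lem:boost} gives high probability when the logarithm of the
second moment ratio is $o(M^{1/3})$. How far can this be relaxed?
\item Does a similarly short argument work for the weighted count of~\cite{AP},
or for graph coloring, where each constraint involves only two variables?
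\end{enumerate}

\end{document}
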